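\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mat}[1]{\mathbf{#1}}

\begin{document}

\title{Water-Filling and \\ the Local Optima of Minimum Entropy Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local optima of the minimum entropy coupling problem, in which $m$ discrete marginals are given and a joint distribution of least entropy is sought. The greedy algorithm used in entropic causal inference is known to return a local optimum. We ask which entropies local optima can have.

The answer is given by a \textit{water-filling} rule. Pool the probabilities of all the marginals, leaving out the largest one of each. Cap them at a level $\tau$ and append one more entry equal to $\tau$, where $\tau$ is chosen so that the result $\mat{w}$ is a probability vector.

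We prove that every local minimum has entropy between the global optimum and $H(\mat{w})$, and that every number in this interval is within $3$ bits of the entropy of a local minimum. This holds for every instance, whatever the number of marginals and states. For two marginals the constant is $1$ bit, which is best possible. The main step is an efficient construction of a vertex of the transportation polytope whose largest entry is at most $8\tau$, while no vertex has largest entry below $\tau$. It determines the largest R\'{e}nyi entropy of a vertex to within $3$ bits, for all orders at once.
\end{abstract}

\section{Introduction}
Entropic causal inference \cite{KocaogluAAAI} decides which of two discrete variables causes the other by comparing the randomness needed to explain the data in each direction. Measuring this randomness is a \textit{minimum entropy coupling problem}: among all joint distributions with prescribed marginals $\mat{p}_1,\dots,\mat{p}_m$, one looks for the smallest entropy $H^*$. The objective is concave and the problem is NP-hard \cite{Kovacevic}.

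Kocaoglu, Dimakis, Vishwanath and Hassibi \cite{KocaogluISIT} gave two guarantees for the greedy approach to this problem. The greedy algorithm ends at a local optimum, and a variant of it has a bounded additive error, with a bound that depends on the marginals. The second guarantee has since been improved many times. The first raises a question that seems not to have been considered: \textit{if all we know about a coupling is that it is a local optimum, what can its entropy be?}

In this work, we answer this question up to a universal additive constant. We define a distribution $\mat{w}$ by applying water-filling to the pooled marginal probabilities. We show that the entropies of the local minima lie in $[H^*,H(\mat{w})]$ and come within $3$ bits of every point of this interval. Thus both ends of the range have simple descriptions. The best local minimum is known to be within a constant of the entropy of the majorization meet of the marginals \cite{Li,Compton22}, and the worst is within a constant of $H(\mat{w})$.

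The upper bound follows from a short matching argument. The difficulty is to attain it with a loss that does not grow with $m$. Procedures that satisfy a marginal constraint with every entry they assign, such as the greedy algorithm and the northwest corner rule, cannot do this. On uniform marginals with $n$ states they always output entropy $\log n$, whereas $H(\mat{w})=\log(m(n-1)+1)$. Our construction brings in two new marginals at a time, and when three probabilities are nearly tied it satisfies the three constraints simultaneously.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:background} collects definitions and standard facts. In Section \ref{sec:worst}, we define $\mat{w}$ and estimate the entropy of the worst local optimum. In Section \ref{sec:levels}, we find local optima at all intermediate levels, and we examine a family of marginals that shows the sharpness of the two-variable result and the consequences for causal inference.

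\section{Related Work}
\label{sec:related}
Most work on the problem concerns the global optimum. Cicalese et al.\ \cite{Cicalese} bounded $H^*$ from below by the entropy of the meet of the marginals in the majorization order, and came within $\lceil\log m\rceil$ bits of this bound. Li \cite{Li} reduced the loss to $2$ bits for all $m$, and Compton \cite{Compton22} showed that the greedy algorithm loses at most $\log e$ bits. With a stronger lower bound, Compton et al.\ \cite{Compton23} obtained greedy guarantees of about $0.53$ bits for two marginals and $1.22$ bits in general. Approximation schemes are due to Compton \cite{Compton25} for fixed $m$ and to Wang \cite{Wang} for arbitrary $m$. These results describe particular good couplings and do not bound the other local optima.

A second line of work studies the vertices of the feasible set, which is an axial transportation polytope \cite{DeLoeraKim}. Global minimizers are vertices \cite{Kovacevic}, and Ebrahimi et al.\ \cite[Appendix B]{Ebrahimi} note that every vertex is a local minimum. Ma et al.\ \cite{Ma} describe and enumerate the vertices in order to find the optimum exactly. (They use the term ``local optimal'' for a different notion, defined by certain exchanges in submatrices.) For three uniform marginals, Kravtsov et al.\ \cite{Kravtsov} count vertices that are not of permutation type. The three-entry move in Section \ref{sec:three} adapts the familiar half-integral pattern of such vertices to unequal masses.

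As far as we know, the available upper bounds on the entropy of an arbitrary vertex are $\sum_iH(\mat{p}_i)$, which holds for all couplings, and $\log(m(n-1)+1)$, which comes from the support size of a vertex when each marginal has $n$ states (see the proof of \cite[Lemma 5.1]{Compton23}). Both can be far from the truth on the same instance. If each marginal is uniform on $\sqrt n$ states, apart from a negligible mass on the other states, then for $m\ge2$ both bounds are at least about $\log n$, while $H(\mat{w})$ is about $\frac12\log n+\log m$. We are not aware of an earlier construction of vertices of nearly maximal entropy for general marginals.

We borrow two devices from the literature on the global optimum. One is to compare distributions in the majorization order after splitting the entries of one of them into equal parts \cite{Cicalese}. The other is the bound of \cite[Section 4.2]{Compton23} on the mass that the greedy algorithm has yet to assign.

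\section{Background}
\label{sec:background}
\subsection{Notation}
Logarithms are in base $2$. We write $H$ for Shannon entropy and $H_\alpha$ for R\'{e}nyi entropy of order $\alpha\in[0,\infty]$, so that $H_1=H$.

A \emph{list} $A$ is a finite nonempty set of \emph{states}, each with a positive mass. We write $|A|$ for the number of states, and use the same letter for a state and its mass. A distribution is a list of total mass $1$, with zero probabilities omitted. A \emph{coarsening} of a list is obtained by merging states and adding their masses.

Let $A_1,\dots,A_m$ be lists with the same total. A \emph{cell} consists of one state from each list. Its \emph{incidence vector} is indexed by all the states, and equals $1$ on the states of the cell and $0$ elsewhere. An \emph{array} is a real function on the cells, and its \emph{load} on a state is its sum over the cells containing that state. A \emph{coupling} is a nonnegative array whose load on each state is the mass of that state. The cells of positive mass are its \emph{atoms}, and we also regard a coupling as the list of its atoms.

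\subsection{Truncated Sums and Majorization}
For a distribution $\mat{p}$, a number $t\in(0,1]$ and a function $f$ on $(0,1]$, let
\[
T_{\mat{p}}(t)=\sum_{s\in\mat{p}}\min(s,t),\qquad \|f\|=(\log e)\int_0^1|f(t)|\,\frac{dt}{t}.
\]
Since $\int_0^1\min(s,t)\,dt/t=s+s\ln(1/s)$, we have
\begin{equation}
\label{eq:norm}
\|T_{\mat{p}}\|=H(\mat{p})+\log e.
\end{equation}
Splitting a state cannot decrease $T_{\mat{p}}$ at any point. We use the standard fact that $\mat{p}$ majorizes $\mat{q}$ if and only if $T_{\mat{p}}\le T_{\mat{q}}$ everywhere \cite[Chapter 4]{Marshall}. In that case $H_\alpha(\mat{p})\le H_\alpha(\mat{q})$ for all $\alpha\in[0,\infty]$, by Schur concavity.

\subsection{Local Optima and the Greedy Algorithm}
The couplings of given lists form a polytope. A coupling $P$ is a \emph{vertex} of this polytope if and only if the incidence vectors of its atoms are linearly independent. Equivalently, $P$ is the only array with the prescribed loads that vanishes outside the atoms of $P$. A \emph{local minimum}, or local optimum, is a coupling that minimizes $H$ over some neighborhood of itself in the polytope. We include a proof of the following known fact (cf.\ \cite{Kovacevic,Ebrahimi}).

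\begin{lemma}
\label{lem:vertex}
A coupling is a local minimum if and only if it is a vertex.
\end{lemma}
\begin{proof}
A coupling that is not a vertex is the midpoint of arbitrarily short segments in the polytope. By strict concavity, each such segment has an endpoint of smaller entropy.

Let $P$ be a vertex with set of atoms $S$, let $Q\ne P$ be a coupling, and let $\epsilon$ be the mass of $Q$ outside $S$. By linear independence, the restriction of $Q-P$ to $S$ is a linear function of the restriction of $Q$ to the complement of $S$. Hence $\epsilon>0$, and $Q-P$ is $O(\epsilon)$ on $S$. The function $-x\log x$ is Lipschitz near any positive point, and the cells outside $S$ contribute at least $\epsilon\log(1/\epsilon)$ to $H(Q)$. Thus $H(Q)-H(P)\ge\epsilon\log(1/\epsilon)-O(\epsilon)$, which is positive when $Q$ is close to $P$.
\end{proof}

The greedy algorithm \cite{KocaogluAAAI} repeatedly forms the cell made of a largest remaining state of each list, and gives this cell as much mass as possible. The incidence vectors of its atoms are linearly independent \cite[Section 4.2]{KocaogluISIT}, so its output is a vertex. In \cite{KocaogluISIT} this independence is used to verify the KKT conditions. We work with independence directly, because the KKT conditions also hold at the product coupling, where the entropy is largest. Whenever we need an arbitrary vertex below, the greedy algorithm supplies one.

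\section{Water-Filling Gives the Worst Local Optimum}
\label{sec:worst}
In this section, we determine the largest entropy of a local minimum up to a constant. We begin with the distribution that describes it.

\begin{definition}[Water-Filling Distribution]
Let $\mat{p}_1,\dots,\mat{p}_m$ be distributions. In each one, fix a state of largest mass and call it the \emph{top} state. Let $q_1,\dots,q_D$ be the masses of all the other states of all the distributions. The \emph{water level} is the unique $\tau\in(0,1]$ such that
\begin{equation}
\label{eq:level}
\tau+\sum_{j=1}^D\min(q_j,\tau)=1.
\end{equation}
The \emph{water-filling distribution} is $\mat{w}=\mat{w}(\mat{p}_1,\dots,\mat{p}_m)=\big(\tau,\min(q_1,\tau),\dots,\min(q_D,\tau)\big)$.
\end{definition}

The left side of \eqref{eq:level} is continuous, piecewise linear and strictly increasing from $0$, so $\tau$ is well defined and can be found by sorting. For example, $(0.5,0.4,0.1)$ and $(0.8,0.2)$ give $\tau=0.35$ and $\mat{w}=(0.35,0.35,0.1,0.2)$. For a single distribution, $\mat{w}(\mat{p})=\mat{p}$.

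Let $g_i(t)$ be the sum of $\min(s,t)$ over the states $s$ of $\mat{p}_i$ other than the top one. Considering $t\le\tau$ and $t\ge\tau$ separately gives
\begin{equation}
\label{eq:Tw}
T_{\mat{w}}(t)=\min\Big(1,\;t+\sum_{i=1}^mg_i(t)\Big).
\end{equation}

\begin{theorem}
\label{thm:worst}
Let $\mat{p}_1,\dots,\mat{p}_m$ be distributions with water level $\tau$ and water-filling distribution $\mat{w}$.
\begin{enumerate}[label=(\roman*)]
\item Every local minimum $P$ majorizes $\mat{w}$. In particular, $P$ has an atom of mass at least $\tau$, and $H_\alpha(P)\le H_\alpha(\mat{w})$ for all $\alpha\in[0,\infty]$.
\item There is a local minimum $P$ whose atoms all have mass at most $8\tau$, and such that
\[
H_\alpha(P)\ge H_\alpha(\mat{w})-3\qquad\text{for all }\alpha\in[0,\infty].
\]
Its atoms can be found with a number of arithmetic operations that is polynomial in the total number of states.
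\item For $m=2$, part (ii) holds with $2\tau$ in place of $8\tau$ and with $1$ in place of $3$.
\end{enumerate}
\end{theorem}

\subsection{The Upper Bound}
\begin{lemma}
\label{lem:upper}
Every vertex $P$ satisfies $T_P\le T_{\mat{w}}$.
\end{lemma}
\begin{proof}
Consider the matrix whose columns are the incidence vectors of the atoms of $P$. The rows that belong to any one marginal add up to the all-ones row. Hence the columns stay independent if we add the all-ones row and delete the rows of the top states. Choose a nonsingular square submatrix that uses all the columns. A nonzero term of its determinant assigns distinct rows to the atoms, each atom having a $1$ in its row.

Thus all the atoms, except possibly one, are matched to distinct non-top states that they contain. The mass of an atom is at most the mass of each of its states. Therefore $T_P(t)\le t+\sum_ig_i(t)$. Since also $T_P\le1$, the claim follows from \eqref{eq:Tw}.
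\end{proof}

\subsection{Building Vertices}
We construct vertices a few atoms at a time. Let $X$ be a nonnegative array whose load on each state is at most the mass of that state. A state is \emph{exhausted} by $X$ if equality holds. We call $X$ a \emph{move} if the incidence vectors of its atoms, restricted to the exhausted states, are linearly independent. For example, a single atom that exhausts a state is a move. The \emph{residual lists} are obtained by subtracting the loads and deleting the exhausted states. Part (a) of the next lemma is a block version of the triangularity argument in \cite[Lemma 3]{KocaogluISIT}.

\begin{lemma}
\label{lem:build}
Let $A_1,\dots,A_m$ be lists with the same total.
\begin{enumerate}[label=(\alph*)]
\item Let $X$ be a move, and let $V$ be a vertex for the residual lists or for coarsenings of them. Then the atoms of $X$ and the atoms of $V$ are all distinct, and together they form a vertex for the original lists with the same states merged.
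\item Let $V$ be a vertex for $A_1,\dots,A_j$, and let $P$ be a vertex for the lists $V,A_{j+1},\dots,A_m$. Then $P$, viewed as a coupling of $A_1,\dots,A_m$, is a vertex.
\item Let $V$ be a vertex for coarsenings of $A_1,\dots,A_m$. Then splitting the atoms of $V$ suitably gives a vertex for $A_1,\dots,A_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The merges do not involve exhausted states. On those states the incidence vectors of the atoms of $X$ are independent, and those of $V$ vanish. So all these atoms are distinct, and in any linear relation among them the coefficients of the atoms of $X$ are zero. The other coefficients are then zero because $V$ is a vertex.

(b) Let $Q$ be an array that vanishes outside the atoms of $P$ and has the prescribed loads on $A_1,\dots,A_m$. Its projection to the first $j$ coordinates vanishes outside the atoms of $V$ and has the same loads as $V$, so it equals $V$. Hence $Q$ has the prescribed loads on $V,A_{j+1},\dots,A_m$, and $Q=P$.

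(c) It is enough to undo the coarsening of one list. For each merged state $\sigma$, take a vertex coupling of the following two lists: the atoms of $V$ that contain $\sigma$, and the original states that make up $\sigma$. Together these couplings form a coupling $P$ that splits the atoms of $V$. Let $Q$ be an array with the same loads as $P$ that vanishes outside its atoms. As in (b), merging the states turns $Q$ into $V$. So within each $\sigma$, the array $Q$ has the prescribed loads on the two lists above, and $Q=P$.
\end{proof}

\subsection{Coupling Three Lists}
\label{sec:three}
We would like to use each new marginal to cut the atoms of the current coupling into more pieces, while keeping every piece above a threshold $\delta$. One new marginal may be unable to do this, since a vertex coupling of two identical uniform lists cuts nothing. The key lemma says that two new marginals always can, unless the pieces are already small.

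\begin{lemma}
\label{lem:three}
Let $\delta>0$, and let $k\ge0$ be an integer. Let $A,B,C$ be lists with the same total, in which every state has mass at least $\delta$, and suppose $|B|,|C|\ge k+1$. Then there is a vertex coupling $V$ of $A$ with coarsenings of $B$ and $C$ such that every atom has mass at least $\delta$, and either
\[
|V|\ge|A|+k\qquad\text{or}\qquad\text{every atom has mass at most }4\delta.
\]
\end{lemma}

\begin{algorithm}[ht!]
\begin{small}
\caption{Coupling Three Lists}
\label{alg:three}
\begin{algorithmic}[1]
\State {\bfseries Input:} Lists $A,B,C$ and parameters $\delta,k$. After each move, the lists are replaced by the residual lists.
\State Merge states of $B$, and states of $C$, until $|B|=|C|=k+1$.
\While{$|A|\ge2$, $|B|\ge2$ and $A$ has a state of mass above $4\delta$}
  \State Sort the lists increasingly. Let $a,b,c$ be their first states and $a^+,b^+,c^+$ their last states.
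  \State Exchange the names of $B$ and $C$, and of their states, if needed so that $b\le c$.
  \If{$b\le3\delta$ or $b\le a-\delta$} \Comment{Move I}
    \State Merge $c$ and $c^+$ into one state $c'$. Place mass $b$ on $(a^+,b,c')$.
  \ElsIf{$a\le c-\delta$} \Comment{Move II}
    \State Place mass $a$ on $(a,b^+,c^+)$.
  \Else \Comment{Move III}
    \State Place $x=\frac{a+b-c}{2}$ on $(a,b,c^+)$, $y=\frac{a-b+c}{2}$ on $(a,b^+,c)$, and $z=\frac{b+c-a}{2}$ on $(a^+,b,c)$.
    \State If now $|B|\ge2$, merge $b^+$ with another state of $B$, and $c^+$ with another state of $C$.
  \EndIf
\EndWhile
\State Merge $C$ into one state. If $|A|\ge2$, also merge $B$ into one state.
\State \Return the atoms placed so far, together with the unique coupling of the remaining lists.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{proof}
Let $V$ be the output of Algorithm \ref{alg:three}.

\medskip\noindent\emph{Validity.} We show by induction that $|B|=|C|$ at the start of each iteration, and that all states and all placed atoms have mass at least $\delta$. Since $B$ and $C$ have the same size and total, they have the same average mass. Hence
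\begin{equation}
\label{eq:avg}
b\le c\le\min(b^+,c^+).
\end{equation}
Move I exhausts $b$. It leaves $a^+-b\ge\delta$, because either $b\le3\delta$ and $a^+>4\delta$, or $b\le a-\delta$. It leaves mass $c^++c-b\ge c^+$ on the merged state. Move II exhausts $a$, and by \eqref{eq:avg} it leaves at least $c-a\ge\delta$ on both $b^+$ and $c^+$.

Move III is used only when
\[
b>3\delta\qquad\text{and}\qquad a-\delta<b\le c<a+\delta.
\]
Here $|a-c|<\delta$ gives $x,z>(b-\delta)/2>\delta$. We also have $x\le y$, $c-b<2\delta$ and $b+c<2a+2\delta$. Thus
\begin{equation}
\label{eq:xyz}
\delta<x,y,z<a/2+\delta.
\end{equation}
Since $x+y=a$, $x+z=b$ and $y+z=c$, the states $a,b,c$ are exhausted. On these states the three incidence vectors are $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, which are independent. By \eqref{eq:avg} and \eqref{eq:xyz}, the other three states keep the masses
\[
a^+-z>a^+/2-\delta>\delta,\qquad b^+-y\ge c-y=z>\delta,\qquad c^+-x\ge b-x=z>\delta.
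\]
In all three cases $B$ and $C$ lose the same number of states, which completes the induction.

Each iteration removes a state, so the loop ends. After the final merges at most one list has more than one state, and the last atoms are states of $A$ or of $B$. By Lemma \ref{lem:build}(a), applied from the last move back to the first, $V$ is a vertex for $A$ and coarsenings of $B$ and $C$. All of its atoms have mass at least $\delta$.

\medskip\noindent\emph{Counting atoms.} Consider
\[
\Phi=(\text{number of atoms placed})+|A|+|B|-1,
\]
which starts at the value $|A|+k$ in the statement. Move I places one atom and reduces $|B|$ by one. Move II places one atom and reduces $|A|$ by one. Move III, with its merges, places three atoms, reduces $|A|$ by one and reduces $|B|$ by at most two. So $\Phi$ never decreases. If the loop ends with $|A|=1$ or $|B|=1$, then $|V|$ is the value of $\Phi$ at that time, and the first alternative holds.

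\medskip\noindent\emph{The remaining case.} Suppose the loop ends with $|A|,|B|\ge2$. Then every remaining state of $A$ has mass at most $4\delta$, and these states give the last atoms of $V$. We show that the loop placed no atom of mass above $4\delta$ either. Note that $|B|\ge2$ held throughout, so the merges in Move III were always carried out.

Call a state of $A$ \emph{low} if its mass is at most $4\delta$. Call a state of $B$ or $C$ \emph{low} if its mass is at most $3\delta$. Let $n_A,n_B,n_C$ count the low states, and put $N=n_A+\max(n_B,n_C)$.

First, an iteration that places an atom of mass above $4\delta$ starts with $N=0$. In Move I, such an atom means $b>4\delta$, and hence $a\ge b+\delta$. In Move II it means $a>4\delta$, and in Move III it forces $a>6\delta$ by \eqref{eq:xyz}. In every case $a>4\delta$ and $c\ge b>3\delta$.

Second, if $N\le1$ before an iteration, then $N\le1$ after it. To see this, note that when $N\le1$ only the states $a,b,c$ can be low.
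\begin{itemize}
\item Before Move I we have $n_A=0$, because either $b$ is low or $a\ge b+\delta>4\delta$. The move reduces one state of $A$, removes $b$, and replaces $c$ and $c^+$ by a state of mass at least $c^+$. Afterwards $n_A\le1$ and $n_B=n_C=0$.
\item Before Move II we have $n_B=n_C=0$. The move removes $a$ and reduces one state in each of $B$ and $C$. Afterwards $n_A=0$ and $n_B,n_C\le1$.
\item Before Move III we have $n_B=n_C=0$. The move removes $a,b,c$ and reduces $a^+,b^+,c^+$. The last two are then merged with states that are not low. Afterwards $n_A\le1$ and $n_B=n_C=0$.
\end{itemize}
So if the loop had placed an atom of mass above $4\delta$, it would have ended with $N\le1$. But it ends with $N\ge n_A=|A|\ge2$. Hence the second alternative holds.
\end{proof}

\subsection{A Vertex with Small Atoms}
We now treat any number of lists, in the case where no state lies below the water level.

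\begin{lemma}
\label{lem:flat}
Let $A_1,\dots,A_m$ be lists with total $R$, and let $K=\sum_i(|A_i|-1)$. Suppose that every state has mass at least $\tau>0$ and that $R\le(K+1)\tau$. Then there is a vertex whose atoms all have mass at most $8\tau$. If $m=2$, there is one whose atoms all have mass at most $2\tau$.
\end{lemma}
\begin{proof}
We use induction on $K$. If some list has no state above $8\tau$, then any vertex will do. This covers $K=0$, so assume that every list has a state above $8\tau$.

Suppose some state $s$ has mass below $2\tau$. Place mass $s$ on the cell formed by $s$ and a largest state of each other list. These other states keep mass above $6\tau$. The move lowers $K$ by one and lowers $R$ by $s\ge\tau$, so the residual lists satisfy the hypothesis. We conclude by induction and Lemma \ref{lem:build}(a).

Otherwise every state has mass at least $\delta=2\tau$. Let $k_i=|A_i|-1$, and order the lists so that $k_1\ge\dots\ge k_m$. Put $V_0=A_1$. For $r=1,\dots,\lfloor(m-1)/2\rfloor$, let $V_r$ be obtained by applying Lemma \ref{lem:three} to $V_{r-1},A_{2r},A_{2r+1}$ with $k=k_{2r+1}$. By Lemma \ref{lem:build}(b), $V_r$ is a vertex for coarsenings of $A_1,\dots,A_{2r+1}$. If the first alternative of Lemma \ref{lem:three} held in every round, the last $V_r$ would have at least
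\[
1+k_1+k_3+k_5+\cdots\ge1+K/2
\]
atoms, each of mass at least $2\tau$. This would give $R\ge(K+2)\tau$, contrary to the hypothesis. So some $V_r$ has no atom above $4\delta=8\tau$. Regard each unused list as merged into one state, and apply Lemma \ref{lem:build}(c) to this $V_r$. Splitting does not enlarge any atom, so the first claim follows.

For $m=2$ we again use induction on $K$. If a list has no state above $2\tau$, any vertex will do. Otherwise let $L_1\in A_1$ and $L_2\in A_2$ exceed $2\tau$. The two lists together have $K+2$ states and mass $2R\le2(K+1)\tau$. So some state $s$ is below $2\tau$, say $s\in A_1$. Place mass $s$ on $(s,L_2)$. If $L_2-s\ge\tau$, the residual lists satisfy the hypothesis as before. If not, make a second move, placing the remainder $L_2-s\in(0,\tau)$ on $(L_1,L_2)$. Then $L_1$ keeps mass above $\tau$, while $K$ has dropped by two and $R$ by $L_2>2\tau$. The hypothesis holds again, and we conclude by induction and Lemma \ref{lem:build}(a).
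\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
Part (i) follows from Lemmas \ref{lem:vertex} and \ref{lem:upper}. For the other parts, let $\lambda=2$ if $m=2$, and $\lambda=8$ otherwise.

Call a state \emph{small} if its original mass is below $\tau$, and \emph{large} otherwise. Every top state is large. Indeed, if the top state of $\mat{p}_i$ had mass $u<\tau$, the other states of $\mat{p}_i$ would contribute $1-u$ to the sum in \eqref{eq:level}, and the left side would exceed $1$. Let $K$ be the number of large states that are not top states. Then $\mat{w}$ consists of the masses of all small states together with $K+1$ copies of $\tau$.

We first go through the small states one at a time. For a small state $s$, we place mass $s$ on the cell formed by $s$ and, from each other list, a large state of greatest remaining mass. To see that this is a move, note that the remaining total is always $(K+1)\tau$ plus the mass of the small states, from all lists, that are still untreated. So the large states of any one list have remaining mass at least $(K+1)\tau$ in total. There are at most $K+1$ of them, and hence the chosen one has remaining mass at least $\tau>s$. In particular, no large state is exhausted.

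The residual lists now consist of the large states. They have total $(K+1)\tau$ and satisfy $\sum_i(|A_i|-1)=K$. We claim that they have a vertex with no atom above $\lambda\tau$. If all their states have mass at least $\tau$, this is Lemma \ref{lem:flat}. Otherwise some large state has dropped below $\tau$. Just before it did, it had mass below $2\tau$ and was the greatest large state of its list. So that list now has no state above $2\tau$, and any vertex will do.

By Lemmas \ref{lem:build}(a) and \ref{lem:vertex} we obtain a local minimum $P$. It has one atom of mass $s$ for each small state $s$. Its other atoms have mass at most $\lambda\tau$ each and $(K+1)\tau$ in total. Let $P'$ be obtained by splitting every atom of $P$ into $\lambda$ equal parts. For $x\le\lambda\tau$ we have $\min(x,\lambda t)\ge x\min(1,t/\tau)$. Therefore
\[
T_{P'}(t)=\sum_{x\in P}\min(x,\lambda t)\ge\sum_{s\text{ small}}\min(s,t)+(K+1)\min(\tau,t)=T_{\mat{w}}(t).
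\]
So $\mat{w}$ majorizes $P'$, and $H_\alpha(P)+\log\lambda=H_\alpha(P')\ge H_\alpha(\mat{w})$ for all $\alpha\in[0,\infty]$.

Finally, every move removes a state, and Algorithm \ref{alg:three} is run fewer than $m$ times. Each intermediate coupling is a vertex, so it has no more atoms than the input has states. The splitting in Lemma \ref{lem:build}(c) takes one run of the greedy algorithm per merged state. Hence the number of operations is polynomial.
\end{proof}

\section{Local Optima Occur at Every Entropy Level}
\label{sec:levels}
In this section, we show that there are no large gaps between the best and the worst local optimum.

\begin{theorem}
\label{thm:levels}
Let $\mat{p}_1,\dots,\mat{p}_m$ be distributions with minimum joint entropy $H^*$ and water-filling distribution $\mat{w}$. Every local minimum has entropy in $[H^*,H(\mat{w})]$. Conversely, for every $h\in[H^*,H(\mat{w})]$ there is a local minimum $P$ with
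\[
|H(P)-h|\le3.
\]
For $m=2$ the same holds with $1$ in place of $3$, and no smaller constant works for all pairs of marginals.
\end{theorem}

For two marginals we can walk along the edges of the polytope. For more marginals we fix the coupling of the first $j$ of them, change it gradually, and follow the water-filling entropy of the problem that remains. We need two lemmas. We write $f_+=\max(f,0)$.

\begin{lemma}
\label{lem:edge}
If $V$ and $V'$ are adjacent vertices of the polytope of couplings of two distributions, then $\|(T_V-T_{V'})_+\|\le1$. In particular, $H(V)-H(V')\le1$.
\end{lemma}
\begin{proof}
View the cells as the edges of a complete bipartite graph. The union of the supports of two adjacent vertices contains exactly one cycle \cite[Proposition 2.16]{DeLoeraKim}, say of length $2r$. The array $V'-V$ has zero loads. So it vanishes off this cycle, and it takes the values $\theta$ and $-\theta$ alternately on the cycle, for some $\theta>0$.

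Let $U$ be the distribution that consists of the positive entries of the cellwise minimum of $V$ and $V'$, together with $r$ states of mass $\theta$. Then $U$ arises from $V$, and also from $V'$, by splitting each atom into at most two parts. Hence $T_V,T_{V'}\le T_U$ and $H(U)\le H(V')+1$. By \eqref{eq:norm},
\[
H(V)-H(V')\le\|(T_V-T_{V'})_+\|\le\|T_U-T_{V'}\|=H(U)-H(V')\le1.\qedhere
\]
\end{proof}

The next lemma restates an argument of Compton et al.\ \cite[Section 4.2]{Compton23} in our notation.

\begin{lemma}
\label{lem:opt}
Let $Q$ be a minimum entropy coupling of $\mat{p}_1,\dots,\mat{p}_j$, and let $\ell=\max_{i\le j}T_{\mat{p}_i}$. Then $T_Q\ge\ell$ and $H(Q)\le\|\ell\|$. Consequently, $\|T_Q-\ell\|\le\log e$.
\end{lemma}
\begin{proof}
The atoms of $Q$ split the states of each $\mat{p}_i$, so $T_Q\ge\ell$. Let $G$ be the greedy coupling, and let $F(t)$ be the total mass of its atoms of mass at most $t$. When the algorithm first places such an atom, some $\mat{p}_i$ has no remaining state above $t$. The mass still to be assigned is then at most $T_{\mat{p}_i}(t)$. Hence $F\le\ell$, and integration gives $H(Q)\le H(G)=\|F\|\le\|\ell\|$. By \eqref{eq:norm}, $\|T_Q-\ell\|=H(Q)+\log e-\|\ell\|\le\log e$.
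\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels}]
The first claim follows from Theorem \ref{thm:worst}(i). For the converse, define for a distribution $V$ and $1\le j\le m$
\[
W_j(V)=H\big(\mat{w}(V,\mat{p}_{j+1},\dots,\mat{p}_m)\big).
\]
Apply \eqref{eq:Tw} both to this water-filling distribution and to $\mat{w}(V)=V$. Together with \eqref{eq:norm}, this gives
\begin{equation}
\label{eq:W}
W_j(V)=\Big\|\min\Big(1,\;T_V+\sum_{i>j}g_i\Big)\Big\|-\log e.
\end{equation}
It follows that for any distributions $V$ and $V'$,
\begin{equation}
\label{eq:lip}
W_j(V)-W_j(V')\le\|(T_V-T_{V'})_+\|.
\end{equation}

Call a number \emph{admissible} if it equals $W_j(V)$ for some $j$ and some vertex coupling $V$ of $\mat{p}_1,\dots,\mat{p}_j$. If $W$ is admissible, then the original problem has a local minimum with entropy in $[W-3,W]$. To see this, apply Theorem \ref{thm:worst} to $V,\mat{p}_{j+1},\dots,\mat{p}_m$ and use Lemma \ref{lem:build}(b).

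Let $Q_j$ be a minimum entropy coupling of $\mat{p}_1,\dots,\mat{p}_j$, which is a vertex, and let $\ell_j=\max_{i\le j}T_{\mat{p}_i}$. Then $W_1(Q_1)=H(\mat{w})$ and $W_m(Q_m)=H^*$. For each $j<m$, we connect $W_j(Q_j)$ to $W_{j+1}(Q_{j+1})$ by a sequence of admissible numbers in which each step decreases by less than $3$.

Consider the couplings of the two distributions $Q_j$ and $\mat{p}_{j+1}$. Let $V_0$ be the vertex given by Theorem \ref{thm:worst}(iii). The graph of a polytope is connected, so there is a path of adjacent vertices $V_0,\dots,V_s$ that ends at a minimum entropy coupling of these two distributions. By Lemma \ref{lem:build}(b), all terms of the sequence
\[
W_j(Q_j),\quad W_{j+1}(V_0),\ \dots,\ W_{j+1}(V_s),\quad W_{j+1}(Q_{j+1})
\]
are admissible.

For the first step, let $\mat{u}=\mat{w}(Q_j,\mat{p}_{j+1})$. Then $T_{\mat{u}}=\min(1,T_{Q_j}+g_{j+1})$, so $W_j(Q_j)=W_{j+1}(\mat{u})$ by \eqref{eq:W}. By Theorem \ref{thm:worst}, $T_{V_0}\le T_{\mat{u}}$ and $\|T_{\mat{u}}-T_{V_0}\|=H(\mat{u})-H(V_0)\le1$. So the first step decreases by at most $1$, by \eqref{eq:lip}. The steps along the path decrease by at most $1$ each, by Lemma \ref{lem:edge} and \eqref{eq:lip}.

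For the last step, put $M=\max(T_{Q_j},T_{\mat{p}_{j+1}})$. Since $\ell_{j+1}=\max(\ell_j,T_{\mat{p}_{j+1}})$, we have $0\le M-\ell_{j+1}\le T_{Q_j}-\ell_j$. Using $T_{Q_{j+1}}\ge\ell_{j+1}$, and then Lemma \ref{lem:opt} for $V_s$ and for $Q_j$, we get
\[
\|(T_{V_s}-T_{Q_{j+1}})_+\|\le\|T_{V_s}-M\|+\|M-\ell_{j+1}\|\le2\log e<3.
\]
By \eqref{eq:lip}, the last step decreases by less than $3$.

Concatenating over $j$ gives a sequence of admissible numbers from $H(\mat{w})$ to $H^*$. Let $W$ be its last term with $W\ge h$. Either $W$ is the final term and $W=h$, or the next term is below $h$. In both cases $h\le W<h+3$. A local minimum with entropy in $[W-3,W]$ is then within $3$ bits of $h$.

For $m=2$, we use the sequence $H(\mat{w}),H(V_0),\dots,H(V_s)=H^*$. Each step decreases by at most $1$, and every term after the first is the entropy of a local minimum. So one of these entropies is within $1$ of $h$. To see that the constant is sharp, let both marginals be uniform on $n$ states. Then $\mat{w}$ is uniform on $2n-1$ states. By the Birkhoff--von Neumann theorem, every vertex is a scaled permutation matrix and has entropy $\log n$. The distance from $h=H(\mat{w})$ is $\log(2-1/n)$, which tends to $1$.
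\end{proof}

The last example also shows that both constants in Theorem \ref{thm:worst}(iii) are best possible.

\subsection{A family with uniform water-filling distribution}
Let $m,n\ge2$ and $d=m(n-1)+1$. Suppose that each marginal has $n$ states, all of mass at least $1/d$. Then $\tau=1/d$, and $\mat{w}$ is uniform on $d$ states. Moreover, Lemma \ref{lem:opt} gives $H^*\le\|\min(1,nt)\|=\log n+\log e$. So every instance in this family has local minima $P$ and $P'$ with
\begin{equation}
\label{eq:range}
H(P)\le\log n+\log e\qquad\text{and}\qquad H(P')\ge\log d-3.
\end{equation}

The family contains essentially the worst instance of each size. For arbitrary marginals on $n$ states, a local minimum $P$ satisfies $H(P)\le\sum_iH(\mat{p}_i)\le mH^*$ and $H(P)\le\log d$. Hence
\[
H(P)-H^*\le(1-1/m)\log d.
\]
Now let every marginal equal $\mat{p}=(q,1/d,\dots,1/d)$, where $q=1-(n-1)/d>1-1/m$. Then $H^*=H(\mat{p})$. The construction in Theorem \ref{thm:worst} is not needed here, since we can place mass $1/d$ on each cell with exactly one non-top state, and then on the cell of top states. These are one-atom moves, so they give a local minimum of entropy $\log d$. Its error is
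\[
\log d-H(\mat{p})=q\log(qd)\ge(1-1/m)\log d-\frac{\log e}{m}.
\]

Finally, consider the entropic causal test \cite{KocaogluAAAI,KocaogluISIT} for two variables $X,Y$ with $n$ states each. It scores the direction $X\to Y$ by $H(X)$ plus the entropy of a coupling of the $n$ conditional distributions of $Y$ given $X$. It scores $Y\to X$ symmetrically, and selects the lower score. Suppose that all conditional probabilities, in both directions, are at least $1/(n^2-n+1)$. Then \eqref{eq:range} applies to both directions with $m=n$, and in each direction two local minima differ in entropy by more than $\log(n-1)-4.5$. Hence, whenever
\[
|H(X)-H(Y)|\le\log(n-1)-4.5,
\]
each of the two verdicts is produced by some pair of local minima. For such data, the test relies on the approximation guarantees of the greedy algorithm, and local optimality cannot replace them.

The best constant in Theorems \ref{thm:worst} and \ref{thm:levels} that is valid for all $m$ lies between $1$ and $3$ bits. We have not determined it, and we know of no instance that needs more than $1$ bit.

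\end{document}
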